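# Additive regression with parametric help: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Lee and Park (2023) modified local linear smooth backfitting by subtracting a fitted parametric term before smoothing and adding it back afterwards. They showed that this keeps the first-order variance and can only lower the mean square of the leading bias. We give a short, self-contained proof of their main expansion and of the five theorems that accompany it. The setting is theirs: independent observations, a design density bounded away from zero and infinity on the unit cube with continuous bivariate marginals, twice continuously differentiable components, and a bandwidth of order $n^{-1/5}$. One variance inequality replaces the theory of alternating projections, one moment identity gives the bias up to the boundary, and one crude maximal inequality gives all the uniform stochastic bounds. For the uniform expansions, the errors need only a finite variance.

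*Keywords:* Additive model; bias reduction; local linear smoothing; parametric help; smooth backfitting

## 1. Introduction

This paper concerns the additive model

$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=m_1(x_1)+\cdots+m_d(x_d),\qquad \mathrm E(\varepsilon|\mathbf X)=0, \tag{1.1}$$

with $\mathbf X\in[0,1]^d$ and fixed $d\ge2$. Smooth backfitting (SBF), due to Mammen, Linton and Nielsen (1999), estimates $m$ at the univariate rate. Write $\hat m_W$ for the local linear SBF fit to a response $W$. Building on the univariate work of Lee et al. (2020), Hong, Lee and Park (2023), hereafter HLP, chose known functions $\mathbf g(\mathbf x)=(g_1(x_1),\ldots,g_d(x_d))^\top$ and studied

$$\hat m=\hat m_{Y-\hat{\boldsymbol\theta}_0^\top\mathbf g(\mathbf X)}+\hat{\boldsymbol\theta}_0^\top\mathbf g .$$

Their main theorem is a uniform expansion of $\hat m$ for any $\hat{\boldsymbol\theta}_0$ that converges in probability to a constant. Five further theorems treat the components, the estimation of the bias-minimizing parameters, and asymptotic normality. We prove all six under assumptions implied by theirs, and we keep their numbering. One misprinted normalization is corrected in Remark 1.

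The main theorem follows by linearity from the solvability of the SBF equations and a uniform expansion of $\hat m_W$, so the difficulty lies in these two facts. HLP obtain them as follows. Compactness shows that a sum of function spaces is closed (Bickel et al., 1993). Closedness gives bounded decompositions (Blot and Cieutat, 2016) and makes a product of projections a strict contraction (Xu and Zikatanov, 2002). The contraction is transferred to the sample, and two more lemmas and an analysis of the constraints recover the components from their sum. The central residual estimate, their (C.11), is referred to the arguments of Jeon and Park (2020).

Our proof uses none of these results. It rests on three observations.

1. When written with covariances, the SBF equations and their constraints form a single symmetric linear system for the components. Comparison with the uniform design shows that this system is uniformly positive definite. This gives existence, uniqueness and stability together.
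2. The bias coefficient of local linear smoothing is defined by an orthogonality relation, (2.5) below, that holds at every point of $[0,1]$. This relation cancels both the diagonal and the off-diagonal bias terms of the system, with no separate boundary argument.
3. Since $\sqrt{\log n/n}=o(h^2)$ for the bandwidth $h$, a maximal inequality that uses only the size of the summands is enough. No truncation or Bernstein-type bound is needed.

Beyond these we use only textbook tools, such as the Neumann series and Lyapunov's central limit theorem. The third observation also weakens the conditions on $\varepsilon$. HLP, and recently Kim and Choi (2026), state the uniform expansion under a bounded conditional variance and a moment of order above $5/2$. Here $\mathrm E\varepsilon^2<\infty$ suffices.

The closest earlier simplification is that of Hiabu, Mammen and Meyer (2022), who view local linear SBF as a projection of the data. Their existence theory still passes through compact projections and closed sums of subspaces. Bai et al. (2026) obtain uniform stability for local constant SBF with two components, by way of the backfitting iteration operator. A general local polynomial theory is in Jeon et al. (2022).

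Several of our ingredients are borrowed. The view of backfitting as one linear system goes back to Buja, Hastie and Tibshirani (1989); see Huang and Yu (2019) for SBF. Centering is built into the equations by Opsomer and Ruppert (1997) and by Mammen, Linton and Nielsen (1999), and the latter paper also has the passage from $L^2$ bounds to uniform bounds. Our variance inequality is a version of Lemma 1 of Stone (1985). Lower bounds on the SBF quadratic form appear as compatibility conditions in high dimensions (Lee et al., 2024, Moon, 2025). The maximal inequality is Nemirovski's (see Dümbgen et al., 2010), applied on a grid. The linearity step and the plan of substituting the expected expansion into the equations are as in HLP. Our contribution is to combine these into a direct and complete argument.

Section 2 states what we need about SBF. Section 3 gives the expansions with parametric help, and Section 4 treats the choice of the parameter. Section 5 comments on the scope of the argument. All proofs are in the Appendix.

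## 2. Smooth backfitting as one linear system

We observe independent copies $(\mathbf X_i,Y_i)$, $1\le i\le n$, of $(\mathbf X,Y)$. The sample mean, covariance and variance, with divisor $n$, are denoted by $\mathrm E_n$, $\mathrm{Cov}_n$ and $\mathrm{Var}_n$. Under these symbols a variable stands for the vector of its $n$ sample values. The letter $C$ denotes constants that do not depend on $n$, and $\|\cdot\|_\infty$ is the supremum norm. Integrals without limits are over $[0,1]$.

### 2.1. The local linear equations

Let $K$ be a symmetric probability density vanishing outside $[-1,1]$, and let $h\le1/2$. Put $K_h(t)=K(t/h)/h$ and $K_h(u,x)=K_h(u-x)/\int K_h(t-x)\,dt$. For $u,x\in[0,1]$,

$$\int K_h(u,x)\,du=1,\qquad K_h(u-x)\le K_h(u,x)\le2K_h(u-x). \tag{2.1}$$

Let $\mathbf e=(1,0)^\top$, $\mathbf a(u,x)=(1,(x-u)/h)^\top$, $\boldsymbol\psi(u,x)=K_h(u,x)\mathbf a(u,x)$ and $\boldsymbol\psi_j(u)=\boldsymbol\psi(u,X_j)$. For $\mathbf f_j:[0,1]\to\mathbb R^2$, define

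$$\hat{\mathbf M}_j(u)=\mathrm E_n\big[\boldsymbol\psi_j(u)\mathbf a(u,X_j)^\top\big],\qquad R\mathbf f_j(x)=\int\boldsymbol\psi(u,x)^\top\mathbf f_j(u)\,du .$$

The marginal local linear smoother of $W$ on $X_j$ is $\tilde{\mathbf m}_{W,j}=\hat{\mathbf M}_j^{-1}\mathrm E_n[\boldsymbol\psi_jW]$, with first entry $\tilde m_{W,j}$. The SBF equations, (2.4) in HLP, are

$$\hat{\mathbf M}_j(u)\mathbf f_j(u)=\mathrm E_n\Big[\boldsymbol\psi_j(u)\Big(W-\sum_{k\ne j}R\mathbf f_k(X_k)\Big)\Big],\qquad1\le j\le d. \tag{2.2}$$

The unknown $\mathbf f=(\mathbf f_1,\ldots,\mathbf f_d)$ ranges over $\mathcal H=L^2([0,1];\mathbb R^{2d})$, with Lebesgue measure and norm $\|\cdot\|_2$.

Given a solution, put $\hat m_W(\mathbf x)=\sum_j\mathbf e^\top\mathbf f_j(x_j)$. Let $\hat{\mathbf m}^{\rm tp}_W(\mathbf x)$ be the $(d+1)$-tuple made of $\hat m_W(\mathbf x)$ and the second entries of $\mathbf f_1(x_1),\ldots,\mathbf f_d(x_d)$. The centered components, as in (2.6) of HLP, are

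$$\hat{\mathbf m}^c_{W,j}=\mathbf f_j-\mathrm E_n[R\mathbf f_j(X_j)]\,\mathbf e,$$

with first entries $\hat m^c_{W,j}$. For an additive function $\eta=\eta_1+\cdots+\eta_d$, the corresponding targets are written

$$\eta^{\rm tp}(\mathbf x)=\big(\eta(\mathbf x),h\eta_1'(x_1),\ldots,h\eta_d'(x_d)\big)^\top,\qquad J\eta_j=(\eta_j,h\eta_j')^\top,\qquad\eta_j^c=\eta_j-\mathrm E\eta_j(X_j).$$

We shall replace (2.2) and the centering by the single equation $\hat A\mathbf f=\mathbf b_W$, where

$$\begin{aligned}(\hat A\mathbf f)_j(u)&=\hat{\mathbf M}_j(u)\mathbf f_j(u)+\sum_{k\ne j}\mathrm{Cov}_n\big(\boldsymbol\psi_j(u),R\mathbf f_k(X_k)\big),\\ (\mathbf b_W)_j(u)&=\mathrm{Cov}_n\big(\boldsymbol\psi_j(u),W\big).\end{aligned} \tag{2.3}$$

### 2.2. Stability and expansion

The conditions on the design, the kernel and the bandwidth are those of HLP.

- (A1) $\mathbf X$ has a density $p$ with $0<p_-\le p\le p_+<\infty$ on $[0,1]^d$. For $j\ne k$, the pair $(X_j,X_k)$ has a continuous density $p_{jk}$ on $[0,1]^2$.
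- (A2) $K$ is a symmetric probability density that is Lipschitz on $\mathbb R$ and zero outside $[-1,1]$.
- (A3) $n^{1/5}h$ is bounded away from zero and infinity.

By (A1), the density $p_j$ of $X_j$ is continuous and at least $p_-$. Put $\mu_l(u)=\int((x-u)/h)^lK_h(u,x)\,dx$. One of $[u,u+h]$ and $[u-h,u]$ lies in $[0,1]$. Hence, by (2.1) and the symmetry of $K$,

$$\mathbf N(u):=\begin{pmatrix}\mu_0(u)&\mu_1(u)\\ \mu_1(u)&\mu_2(u)\end{pmatrix}\succeq\lambda\mathbf I, \tag{2.4}$$

where $\lambda>0$ is the smallest eigenvalue of $\int_0^1(1,t)^\top(1,t)K(t)\,dt$. Thus $\boldsymbol\beta(u):=\mathbf N(u)^{-1}(\mu_2(u),\mu_3(u))^\top$ is bounded uniformly in $u$ and $h$. Its first entry $\beta_0(u)$, written $\mu_2(u,\kappa)$ in HLP, equals $\mu_K:=\int_{-1}^1t^2K(t)\,dt$ on $[2h,1-2h]$. The definition of $\boldsymbol\beta$ says exactly that, for every $u\in[0,1]$,

$$\int\boldsymbol\psi(u,x)q(u,x)\,dx=\mathbf 0,\qquad\text{where}\quad q(u,x)=\Big(\frac{x-u}h\Big)^2-\mathbf a(u,x)^\top\boldsymbol\beta(u). \tag{2.5}$$

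The first proposition is a uniform law of large numbers for $K_{j,l}(u):=((X_j-u)/h)^lK_h(u,X_j)$.

**Proposition 1.** *Assume (A1)–(A3). For $j\ne k$ and $0\le l,l'\le3$, uniformly in $u,v\in[0,1]$,*

$$\begin{aligned}\mathrm E_nK_{j,l}(u)&=\mu_l(u)p_j(u)+o_p(1),\\ \mathrm E_n[K_{j,l}(u)K_{k,l'}(v)]&=\mu_l(u)\mu_{l'}(v)p_{jk}(u,v)+o_p(1).\end{aligned}$$

The second shows that an approximate solution of $\hat A\mathbf f=\mathbf b_W$ is uniformly close to the centered SBF estimator.

**Proposition 2.** *Assume (A1)–(A3). There are events $\Omega_n$, determined by the covariates and with $\mathrm P(\Omega_n)\to1$, on which the following hold.*

*(i) $\max_j\|\hat{\mathbf M}_j^{-1}\|_\infty\le C$, the operator $\hat A$ is invertible on $\mathcal H$, and $\|\mathbf f\|_\infty\le C\|\hat A\mathbf f\|_\infty$ for all $\mathbf f\in\mathcal H$.*

*(ii) For every response vector $W\in\mathbb R^n$, the system (2.2) is solvable, and each solution gives*

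$$\hat{\mathbf m}^c_{W,j}=(\hat A^{-1}\mathbf b_W)_j,\qquad\hat m_W(\mathbf x)=\mathrm E_nW+\sum_j\hat m^c_{W,j}(x_j).$$

*In particular, $\hat{\mathbf m}^c_{W,j}$ and $\hat{\mathbf m}^{\rm tp}_W$ are unique and linear in $W$. They have continuous versions.*

We always take the continuous versions. Outside $\Omega_n$, all estimators may be set to zero.

**Proposition 3.** *Assume (A1)–(A3). Let $W=\eta(\mathbf X)+\varepsilon_W$, where $\eta$ is additive with components in $C^2[0,1]$, $\mathrm E(\varepsilon_W|\mathbf X)=0$ and $\mathrm E\varepsilon_W^2<\infty$. For independent copies of $(\mathbf X,W)$, uniformly in $u\in[0,1]$ and $\mathbf x\in[0,1]^d$,*

$$\hat{\mathbf m}^c_{W,j}(u)=J\eta_j^c(u)+\tilde{\mathbf m}_{\varepsilon_W,j}(u)+\frac{h^2}2\boldsymbol\beta(u)\eta_j''(u)+o_p(h^2), \tag{2.6}$$

$$\hat m_W(\mathbf x)=\eta(\mathbf x)+\sum_j\tilde m_{\varepsilon_W,j}(x_j)+\frac{h^2}2\sum_j\beta_0(x_j)\eta_j''(x_j)+o_p(h^2), \tag{2.7}$$

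$$\tilde m_{\eta_j(X_j),j}(u)=\eta_j(u)+\frac{h^2}2\beta_0(u)\eta_j''(u)+o_p(h^2). \tag{2.8}$$

*The expansions remain true if $\hat{\mathbf M}_j$ is replaced by $\mathbf M_j:=\mathrm E\hat{\mathbf M}_j$ in $\tilde{\mathbf m}_{\varepsilon_W,j}$.*

## 3. Expansions with parametric help

We return to the model (1.1) and add two conditions. The first is weaker than (A4) of HLP.

- (A4) $\mathrm E\varepsilon^2<\infty$.
- (A5) $m_j,g_j\in C^2[0,1]$ for all $j$.

In this section $\boldsymbol\theta_0\in\mathbb R^d$ is any fixed vector, and $\hat{\boldsymbol\theta}_0$ may depend on the data in any way.

### 3.1. The regression function

The estimator of HLP for $m$ and its scaled derivatives is

$$\hat{\mathbf m}^{\rm tp}=\hat{\mathbf m}^{\rm tp}_{Y-\hat{\boldsymbol\theta}_0^\top\mathbf g(\mathbf X)}+(\hat{\boldsymbol\theta}_0^\top\mathbf g)^{\rm tp},$$

with first entry $\hat m$. We state their main theorem together with its explicit form, their Corollary 2.

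**Theorem 1.** *Under (A1)–(A5), let $\hat{\boldsymbol\theta}_0=\boldsymbol\theta_0+o_p(1)$. Then, uniformly on $[0,1]^d$,*

$$\hat{\mathbf m}^{\rm tp}-m^{\rm tp}=\hat{\mathbf m}^{\rm tp}_{Y-\boldsymbol\theta_0^\top\mathbf g(\mathbf X)}-(m-\boldsymbol\theta_0^\top\mathbf g)^{\rm tp}+o_p(n^{-2/5}), \tag{3.1}$$

$$\hat m(\mathbf x)-m(\mathbf x)=\sum_j\tilde m_{\varepsilon,j}(x_j)+\frac{h^2}2\sum_j\beta_0(x_j)\big(m_j''(x_j)-\theta_{0j}g_j''(x_j)\big)+o_p(n^{-2/5}). \tag{3.2}$$

### 3.2. The individual components

To estimate $m_j^c$, HLP add $\hat\theta_{0j}Jg_j$ to the $j$th SBF component and center the sum by the rule of Section 2.1. Their estimator (3.7) is therefore

$$\hat m_j^c=\hat m^c_{Y-\hat{\boldsymbol\theta}_0^\top\mathbf g(\mathbf X),j}+\hat\theta_{0j}\big(g_j-\mathrm E_n[RJg_j(X_j)]\big). \tag{3.3}$$

**Theorem 2.** *Under the conditions of Theorem 1, for each $j$ and uniformly in $u\in[0,1]$,*

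$$\begin{aligned}\hat m_j^c(u)-m_j^c(u)={}&\tilde m_{\varepsilon,j}(u)+\frac{h^2}2\beta_0(u)\big(m_j''(u)-\theta_{0j}g_j''(u)\big)\\&+\frac{h^2}2\theta_{0j}\mathrm E\big[\beta_0(X_j)g_j''(X_j)\big]+o_p(n^{-2/5}).\end{aligned}$$

**Remark 1.** In their Corollary 2 and Theorem 2, HLP print the stochastic term as $\mathbf e^\top\mathbf N^{-1}\mathrm E_n[\boldsymbol\psi_j\varepsilon]$. Since $\hat{\mathbf M}_j=p_j\mathbf N+o_p(1)$, this omits the design density. Their proof, at (A.5), and their limiting variances correspond to $\tilde m_{\varepsilon,j}$, as stated here. By Proposition 3 one may equally use the nonrandom weights in $\mathbf e^\top\mathbf M_j^{-1}\mathrm E_n[\boldsymbol\psi_j\varepsilon]$. This is the printed term when $p_j\equiv1$.

## 4. Choice of the parameter

The direct SBF estimator is the case $\hat{\boldsymbol\theta}_0=\boldsymbol\theta_0=\mathbf 0$ of Theorems 1 and 2, and the stochastic terms there do not involve $\boldsymbol\theta_0$. HLP therefore choose $\boldsymbol\theta_0$ to minimize the mean square of the leading bias. The next condition is used only for the limit distributions.

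- (N) $n^{1/5}h\to\tau>0$, and $\mathrm E(\varepsilon^2|\mathbf X=\cdot)$ is bounded. For each $j$, $\mathrm E(\varepsilon^2|X_j=\cdot)$ is continuous and $\mathrm E(|\varepsilon|^\alpha|X_j=\cdot)$ is bounded, for some $\alpha>2$.

Under (N), put

$$\sigma_j^2(u)=\frac{\mathrm E(\varepsilon^2|X_j=u)}{\tau\,p_j(u)}\int_{-1}^1K(t)^2\,dt .$$

### 4.1. The best parameter for $m$

Let $m_+''(\mathbf x)=\sum_jm_j''(x_j)$ and $\mathbf g''(\mathbf x)=(g_1''(x_1),\ldots,g_d''(x_d))^\top$. Suppose that

- (A6) $\mathbf G:=\mathrm E[\mathbf g''(\mathbf X)\mathbf g''(\mathbf X)^\top]$ is nonsingular.

Write $\hat\varepsilon_W=W-\hat m_W(\mathbf X)$ and $\hat{\boldsymbol\varepsilon}_{\mathbf g}=(\hat\varepsilon_{g_1(X_1)},\ldots,\hat\varepsilon_{g_d(X_d)})^\top$. The target and its estimator are

$$\boldsymbol\theta_0=\mathbf G^{-1}\mathrm E[\mathbf g''(\mathbf X)m_+''(\mathbf X)],\qquad\hat{\boldsymbol\theta}_0=\big(\mathrm E_n[\hat{\boldsymbol\varepsilon}_{\mathbf g}\hat{\boldsymbol\varepsilon}_{\mathbf g}^\top]\big)^{-1}\mathrm E_n[\hat{\boldsymbol\varepsilon}_{\mathbf g}\hat\varepsilon_Y]. \tag{4.1}$$

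This $\boldsymbol\theta_0$ is the unique minimizer of $\mathrm E(m_+''(\mathbf X)-\boldsymbol\theta^\top\mathbf g''(\mathbf X))^2$. It thus does strictly better than the direct choice $\boldsymbol\theta=\mathbf 0$, unless it equals $\mathbf 0$.

**Theorem 3.** *Under (A1)–(A6), the quantities in (4.1) satisfy $\hat{\boldsymbol\theta}_0=\boldsymbol\theta_0+o_p(1)$.*

**Theorem 4.** *Under (A1)–(A6) and (N), with the choice (4.1), for every $\mathbf x\in(0,1)^d$,*

$$n^{2/5}\big(\hat m(\mathbf x)-m(\mathbf x)\big)\xrightarrow{d}N\Big(\frac{\tau^2\mu_K}2\big(m_+''(\mathbf x)-\boldsymbol\theta_0^\top\mathbf g''(\mathbf x)\big),\ \sum_j\sigma_j^2(x_j)\Big).$$

### 4.2. The best parameter for $m_j^c$

For the components, (A6) is replaced by the following condition, which is implied by the one of the same name in HLP.

- (A6′) $\mathrm{Var}(g_j''(X_j))>0$ for all $j$.

Write $\hat\delta_j(W)=W-\tilde m_{W,j}(X_j)$. The target and its estimator are now

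$$\theta_{0j}=\frac{\mathrm{Cov}(g_j''(X_j),m_j''(X_j))}{\mathrm{Var}(g_j''(X_j))},\qquad\hat\theta_{0j}=\frac{\mathrm{Cov}_n\big(\hat\delta_j(g_j(X_j)),\hat\delta_j(\hat m^c_{Y,j}(X_j))\big)}{\mathrm{Var}_n\big(\hat\delta_j(g_j(X_j))\big)}. \tag{4.2}$$

Here $\theta_{0j}$ is the unique minimizer of $\mathrm E(m_j''(X_j)-\theta[g_j''(X_j)-\mathrm Eg_j''(X_j)])^2$.

**Theorem 5.** *Under (A1)–(A5) and (A6′), the quantities in (4.2) satisfy $\hat\theta_{0j}=\theta_{0j}+o_p(1)$ for each $j$.*

**Theorem 6.** *Under (A1)–(A5), (A6′) and (N), with the choice (4.2), fix $\mathbf x\in(0,1)^d$. The variables $n^{2/5}(\hat m_j^c(x_j)-m_j^c(x_j))$, $1\le j\le d$, converge jointly in law to independent normal variables with variances $\sigma_j^2(x_j)$ and means*

$$\frac{\tau^2\mu_K}2\Big(m_j''(x_j)-\theta_{0j}\big[g_j''(x_j)-\mathrm Eg_j''(X_j)\big]\Big).$$

## 5. Concluding remarks

The proof is short because it makes full use of two assumptions of HLP. The first is the two-sided bound on the joint density, which gives the variance inequality. Hiabu, Mammen and Meyer (2022) assume positivity only of the marginal densities, and our argument does not cover that setting. The second is the order of the bandwidth, which gives $\sqrt{\log n/n}=o(h^2)$. Much smaller bandwidths would call for a sharper maximal inequality.

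Two related matters play no part in the six theorems and are not treated here. One is the convergence of the iterative backfitting algorithm. The other is the classical rate for the univariate quantity $\|\tilde m_{\varepsilon,j}\|_\infty$, which HLP combine with Theorem 2 in their Corollary 3. We do not claim that rate under (A4) alone.

## Appendix A: Proofs for Section 3

Appendices A and B use the propositions of Section 2, which are proved independently in Appendix C. By (A3), $h^2$ is of exact order $n^{-2/5}$, so $n^{-1/2}=o(h^2)$.

### A.1. Proof of Theorem 1

Proposition 2(ii) holds for all response vectors at once, so linearity may be used with random coefficients. Viewing $g_j$ as an additive function with one nonzero component, we find that the remainder in (3.1) is

$$\sum_j(\hat\theta_{0j}-\theta_{0j})\big(g_j^{\rm tp}-\hat{\mathbf m}^{\rm tp}_{g_j(X_j)}\big).$$

By (2.6) and (2.7) with $\varepsilon_W=0$, this is $o_p(1)O_p(h^2)$ uniformly. Applying (2.7) to $W=Y-\boldsymbol\theta_0^\top\mathbf g(\mathbf X)$ then gives (3.2). □

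### A.2. Proof of Theorem 2

By (3.3) and linearity,

$$\hat m_j^c=\hat m^c_{Y,j}+\hat\theta_{0j}\big(g_j^c-\hat m^c_{g_j(X_j),j}\big)+\hat\theta_{0j}\big(\mathrm Eg_j(X_j)-\mathrm E_n[RJg_j(X_j)]\big).$$

The first two terms are expanded by (2.6). In the third, $\mathrm Eg_j(X_j)=\mathrm E_ng_j(X_j)+O_p(n^{-1/2})$. By (2.1), Taylor's formula and Proposition 1,

$$\begin{aligned}\mathrm E_n[g_j(X_j)-RJg_j(X_j)]&=\frac{h^2}2\int g_j''(u)\,\mathrm E_nK_{j,2}(u)\,du+o(h^2)\\&=\frac{h^2}2\mathrm E[\mu_2(X_j)g_j''(X_j)]+o_p(h^2).\end{aligned}$$

The functions $\mu_2$ and $\beta_0$ are bounded and agree on $[2h,1-2h]$. Replacing the first by the second changes the last line by $O(h^3)$. □

## Appendix B: Proofs for Section 4

### B.1. Proofs of Theorems 3 and 5

Both estimators are regressions on residuals that depend only on the covariates, and we treat them together. Call $w\in\mathbb R^n$ a *weight* if it is a function of the covariates and $\max_i|w_i|=O_p(1)$. Write $V\approx V'$ if $\mathrm E_n[w(V-V')]=o_p(h^2)$ for every sequence of weights. Let $H_j$ be the $n\times n$ matrix with $H_jV=\tilde m_{V,j}(X_j)$. We use three rules.

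(a) If $\mathrm E_n|V|=o_p(h^2)$, then $V\approx0$.

(b) $\varepsilon\approx0$.

(c) If $V\approx0$, then $H_jV\approx0$.

Rule (a) is immediate. For (b), given the covariates, $\mathrm E_n[w\varepsilon]$ has mean zero and variance at most $n^{-2}\max_iw_i^2\sum_i\mathrm E(\varepsilon_i^2|\mathbf X_i)=O_p(n^{-1})$. For (c), Proposition 2(i) and (2.1) give

$$|(H_j)_{ii'}|=n^{-1}\big|\mathbf e^\top\hat{\mathbf M}_j(X_{ij})^{-1}\boldsymbol\psi(X_{ij},X_{i'j})\big|\le Cn^{-1}K_h(X_{ij}-X_{i'j}). \tag{B.1}$$

The bound is symmetric in $i$ and $i'$. So all absolute row and column sums of $H_j$ are at most $C\|\mathrm E_nK_{j,0}\|_\infty=O_p(1)$. Thus $H_j^\top w$ is a weight whenever $w$ is, which proves (c).

Put $c_n=h^2\mu_K/2$, and note that $\mathrm E_n|\beta_0(X_j)-\mu_K|=O_p(h)$.

*Theorem 3.* By (2.7) and the three rules,

$$\hat\varepsilon_Y\approx\varepsilon-\sum_jH_j\varepsilon-c_nm_+''(\mathbf X)\approx-c_nm_+''(\mathbf X).$$

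By (2.7) with $\varepsilon_W=0$, the $d$ coordinates of $\mathbf w=-\hat{\boldsymbol\varepsilon}_{\mathbf g}/c_n$ are weights, and $\mathrm E_n|\mathbf w-\mathbf g''(\mathbf X)|=o_p(1)$. The law of large numbers and (A6) now give

$$\hat{\boldsymbol\theta}_0=(\mathrm E_n[\mathbf w\mathbf w^\top])^{-1}\big(\mathrm E_n[\mathbf w\,m_+''(\mathbf X)]+o_p(1)\big)=\boldsymbol\theta_0+o_p(1).$$

*Theorem 5.* By (2.6) and the rules, $\hat m^c_{Y,j}(X_j)\approx m_j^c(X_j)+c_nm_j''(X_j)$. The matrix $H_j$ reproduces constants. Hence (B.1) and the uniform continuity of $m_j''$ show that $(I-H_j)m_j''(X_j)=o_p(1)$ uniformly over the sample. By (a), (c) and (2.8),

$$\hat\delta_j(\hat m^c_{Y,j}(X_j))\approx(I-H_j)m_j^c(X_j)\approx-c_nm_j''(X_j).$$

Let $w$ be $-\hat\delta_j(g_j(X_j))/c_n$ minus its sample mean. By (2.8), $w$ is a weight and $\mathrm E_n|w-g_j''(X_j)+\mathrm Eg_j''(X_j)|=o_p(1)$. Therefore, by (A6′),

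$$\hat\theta_{0j}=(\mathrm E_nw^2)^{-1}\big(\mathrm E_n[w\,m_j''(X_j)]+o_p(1)\big)=\theta_{0j}+o_p(1).\qquad\square$$

### B.2. Proofs of Theorems 4 and 6

Fix $\mathbf x\in(0,1)^d$. For large $n$, each $x_j$ lies in $[2h,1-2h]$. By Theorems 3 and 5 the expansions of Section 3 apply, and their bias terms, multiplied by $n^{2/5}$, converge to the stated means. It remains to find the joint limit of the variables $n^{2/5}\tilde m_{\varepsilon,j}(x_j)$.

Proposition 1 gives $\hat{\mathbf M}_j(x_j)=p_j(x_j)\,\mathrm{diag}(1,\mu_K)+o_p(1)$. The entries of $\mathrm E_n[\boldsymbol\psi_j(x_j)\varepsilon]$ have mean zero and variance $O((nh)^{-1})$. Hence

$$n^{2/5}\tilde m_{\varepsilon,j}(x_j)=\tau^{-1/2}n^{1/2}\mathrm E_nT_j+o_p(1),\qquad T_j=\frac{h^{1/2}K_h(x_j-X_j)\,\varepsilon}{p_j(x_j)}.$$

By (A1) and (N), for $j\ne k$,

$$\mathrm ET_j=0,\qquad\mathrm ET_j^2\to\tau\sigma_j^2(x_j),\qquad\mathrm E|T_jT_k|=O(h),\qquad\mathrm E|T_j|^\alpha=O(h^{1-\alpha/2}).$$

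Since $(nh)^{1-\alpha/2}\to0$, Lyapunov's theorem and the Cramér–Wold device complete the proof. □

## Appendix C: Proofs for Section 2

Put $\rho_n=\sqrt{\log n/n}$. By (A3), $\rho_n=o(h^2)$, and $h^{-3}\le n$ for large $n$.

### C.1. Two elementary lemmas

**Lemma 1.** *Let $0<p_-\le p\le p_+$ on $[0,1]^d$ and put $\nu=p_-/p_+$. For square integrable variables $F_j=\phi_j(X_j)$,*

$$\mathrm{Var}\Big(\sum_jF_j\Big)\ge\nu\sum_j\mathrm{Var}(F_j).$$

**Proof.** Let $\mathrm{Var}_0$ denote the variance when $\mathbf X$ is uniform on the cube, so that its coordinates are independent. Since $\mathrm{Var}(F)=\min_t\mathrm E(F-t)^2$, every function $F$ of $\mathbf X$ satisfies $p_-\mathrm{Var}_0(F)\le\mathrm{Var}(F)\le p_+\mathrm{Var}_0(F)$. Thus $\mathrm{Var}(\sum_jF_j)\ge p_-\sum_j\mathrm{Var}_0(F_j)\ge\nu\sum_j\mathrm{Var}(F_j)$. □

**Lemma 2.** *Let $Z_1,\ldots,Z_n$, $n\ge2$, be independent real random functions on $[0,1]^2$. Suppose that $|Z_i(t)|\le B_i$ and $|Z_i(t)-Z_i(t')|\le nB_i|t-t'|$ for all $t,t'$, with random variables $B_i$. Put $B^2=n^{-1}\sum_i\mathrm EB_i^2$. If $B<\infty$, then, with a universal constant $C$,*

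$$\mathrm E\Big\|n^{-1}\sum_i(Z_i-\mathrm EZ_i)\Big\|_\infty\le CB\rho_n .$$

**Proof.** Restrict $t$ to the grid of spacing $n^{-2}$, which has $L=(n^2+1)^2$ points. This changes the left side by at most $2B/n$. Now replace $\mathrm EZ_i$ by an independent copy of $Z_i$, using Jensen's inequality, and insert independent random signs $s_i$. This bounds the expected maximum over the grid by $2n^{-1}\mathrm E\max_t|\sum_is_iZ_i(t)|$.

Let $\mathrm E_s$ denote the expectation over the signs. For every $z>0$, Jensen's inequality and $\cosh y\le e^{y^2/2}$ give

$$\mathrm E_s\max_t\Big|\sum_is_iZ_i(t)\Big|\le\frac{\log(2L)}z+\frac z2\sum_iB_i^2 .$$

The infimum over $z$ is $(2\log(2L)\sum_iB_i^2)^{1/2}$, whose expectation is at most $B(2n\log(2L))^{1/2}$. □

We apply Lemma 2 entry by entry to vectors, and also to functions of one variable.

### C.2. Proof of Proposition 1

The function $t^lK(t)$ is bounded and Lipschitz. So $K_{j,l}(\cdot)$ is bounded by $C/h$ and has Lipschitz constant at most $C/h^2$. Lemma 2 gives, uniformly in $u$ and $v$,

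$$(\mathrm E_n-\mathrm E)K_{j,l}(u)=O_p(\rho_n/h),\qquad(\mathrm E_n-\mathrm E)[K_{j,l}(u)K_{k,l'}(v)]=O_p(\rho_n/h^2). \tag{C.1}$$

Both are $o_p(1)$. The expectations involve only values of $X_j$ and $X_k$ within $h$ of $u$ and $v$, and $\int K_h(u,x)\,dx\le2$. By uniform continuity, replacing the densities in these expectations by $p_j(u)$ and $p_{jk}(u,v)$ costs $o(1)$ uniformly. □

### C.3. Proof of Proposition 2

(i) Define $A$ as in (2.3), with the same $h$, but with $\mathrm E$ and $\mathrm{Cov}$ in place of $\mathrm E_n$ and $\mathrm{Cov}_n$. For $\mathbf f\in\mathcal H$, put $F_j=R\mathbf f_j(X_j)$. By (2.1) and Jensen's inequality,

$$D_j:=\int\mathbf f_j^\top\mathbf M_j\mathbf f_j\,du=\mathrm E\int\big(\mathbf a(u,X_j)^\top\mathbf f_j(u)\big)^2K_h(u,X_j)\,du\ge\mathrm EF_j^2\ge\mathrm{Var}(F_j).$$

Also $\mathbf M_j\succeq p_-\mathbf N\succeq p_-\lambda\mathbf I$ by (2.4). Since $\nu\le1$, Lemma 1 gives

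$$\langle\mathbf f,A\mathbf f\rangle=\sum_j\big(D_j-\mathrm{Var}(F_j)\big)+\mathrm{Var}\Big(\sum_jF_j\Big)\ge\nu\sum_jD_j\ge c\|\mathbf f\|_2^2, \tag{C.2}$$

where $c=\nu p_-\lambda$.

The off-diagonal blocks of $\hat A$ are integral operators with kernels $\hat{\mathbf S}_{jk}(u,v)=\mathrm{Cov}_n(\boldsymbol\psi_j(u),\boldsymbol\psi_k(v))$. By (C.1), $\hat{\mathbf M}_j$ and $\hat{\mathbf S}_{jk}$ are uniformly within $o_p(1)$ of their counterparts in $A$, and these are bounded by (A1) and (2.1). So there is a constant $C$ for which the event

$$\Omega_n=\Big\{\|\hat A-A\|_{\rm op}\le c/2,\quad\max_j\|\hat{\mathbf M}_j^{-1}\|_\infty\le C,\quad\max_{j\ne k}\|\hat{\mathbf S}_{jk}\|_\infty\le C\Big\}$$

has probability tending to one.

On $\Omega_n$, the bounded symmetric operator $\hat A$ satisfies $\hat A\succeq(c/2)I$ by (C.2). It is invertible by the Neumann series, since $\|I-t\hat A\|_{\rm op}\le1-tc/2$ for small $t>0$, and $\|\hat A^{-1}\|_{\rm op}\le2/c$. If $\hat A\mathbf f=\mathbf b$, then

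$$\mathbf f_j(u)=\hat{\mathbf M}_j(u)^{-1}\Big(\mathbf b_j(u)-\sum_{k\ne j}\int\hat{\mathbf S}_{jk}(u,v)\mathbf f_k(v)\,dv\Big).$$

Hence $\|\mathbf f\|_\infty\le C(\|\mathbf b\|_\infty+\|\mathbf f\|_2)\le C\|\mathbf b\|_\infty$. The same formula gives a continuous version of $\mathbf f$ when $\mathbf b$ is continuous, as $\mathbf b_W$ is.

(ii) We have $\hat{\mathbf M}_j\mathbf e=\mathrm E_n\boldsymbol\psi_j$, and $R\mathbf e=1$ by (2.1). Covariances with a constant vanish, so every $\mathbf f\in\mathcal H$ satisfies

$$\int\mathbf e^\top(\hat A\mathbf f-\mathbf b_W)_j(u)\,du=\mathrm E_n[R\mathbf f_j(X_j)]. \tag{C.3}$$

Write $\mathbf f_j=\mathbf f_j^c+t_j\mathbf e$ with $\mathrm E_n[R\mathbf f_j^c(X_j)]=0$. Then (2.2) reads

$$(\hat A\mathbf f^c-\mathbf b_W)_j=\Big(\mathrm E_nW-\sum_kt_k\Big)\mathrm E_n\boldsymbol\psi_j,\qquad1\le j\le d.$$

Integrating the first entry and using (C.3), we see that this holds if and only if $\sum_kt_k=\mathrm E_nW$ and $\hat A\mathbf f^c=\mathbf b_W$. By (C.3) again, $\hat A^{-1}\mathbf b_W$ is centered. The solutions of (2.2) are therefore exactly $\mathbf f_j=(\hat A^{-1}\mathbf b_W)_j+t_j\mathbf e$ with $\sum_jt_j=\mathrm E_nW$. □

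### C.4. Proof of Proposition 3

Constants do not affect $\mathbf b_W$ and are reproduced by $\hat m_W$ and $\tilde m_{W,j}$. We may therefore assume that $\eta_j=\eta_j^c$ for all $j$. Put

$$\bar{\mathbf f}_j=J\eta_j+\frac{h^2}2\boldsymbol\beta\,\eta_j'',\qquad\boldsymbol\xi_j=\tilde{\mathbf m}_{\varepsilon_W,j},\qquad r_j(u)=\eta_j(X_j)-\mathbf a(u,X_j)^\top\bar{\mathbf f}_j(u).$$

By (2.1), $\eta_k(X_k)-R\bar{\mathbf f}_k(X_k)=\int K_{k,0}(v)r_k(v)\,dv$. Substitution in (2.3) gives the identity

$$\begin{aligned}\big(\mathbf b_W-\hat A(\bar{\mathbf f}+\boldsymbol\xi)\big)_j(u)={}&\mathrm E_n[\boldsymbol\psi_j(u)r_j(u)]+\sum_{k\ne j}\int\mathrm{Cov}_n\big(\boldsymbol\psi_j(u),K_{k,0}(v)r_k(v)\big)\,dv\\&-\mathrm E_n\boldsymbol\psi_j(u)\,\mathrm E_n[\eta_j(X_j)+\varepsilon_W]-\sum_{k\ne j}\int\hat{\mathbf S}_{jk}(u,v)\boldsymbol\xi_k(v)\,dv .\end{aligned} \tag{C.4}$$

By Proposition 2, (2.6) follows if the four terms on the right are uniformly $o_p(h^2)$.

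*The first two terms.* For $|X_j-u|\le h$, Taylor's formula gives

$$r_j(u)=\frac{h^2}2\eta_j''(u)\,q(u,X_j)+o(h^2),$$

with a uniform, nonrandom bound on the remainder. Since $|\boldsymbol\psi_j|\le\sqrt2K_{j,0}$, Proposition 1 shows that these remainders contribute $o_p(h^2)$ to (C.4). Next, $q(u,x)$ is a quadratic in $(x-u)/h$ with bounded coefficients. So Proposition 1 also gives, uniformly in $u$ and $v$,

$$\begin{aligned}\mathrm E_n[\boldsymbol\psi_j(u)q(u,X_j)]&=p_j(u)\int\boldsymbol\psi(u,x)q(u,x)\,dx+o_p(1),\\ \mathrm{Cov}_n\big(\boldsymbol\psi_j(u),K_{k,0}(v)q(v,X_k)\big)&=\big(p_{jk}(u,v)-p_j(u)p_k(v)\big)\int\boldsymbol\psi(u,x)\,dx\int K_h(v,y)q(v,y)\,dy+o_p(1).\end{aligned}$$

Both leading terms vanish by (2.5).

*The third term* is $O_p(n^{-1/2})$. Indeed, $\|\mathrm E_n\boldsymbol\psi_j\|_\infty=O_p(1)$, and $\eta_j(X_j)+\varepsilon_W$ has mean zero and finite variance.

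*The fourth term.* Its $k$th summand equals $\mathrm E_n[\boldsymbol\omega(u,X_k)\varepsilon_W]$, where

$$\boldsymbol\omega(u,x)=\int\hat{\mathbf S}_{jk}(u,v)\hat{\mathbf M}_k(v)^{-1}\boldsymbol\psi(v,x)\,dv$$

is determined by the covariates. By (2.1), $\int|\boldsymbol\psi(v,x)|\,dv\le\sqrt2$. Hence on $\Omega_n$ the function $\boldsymbol\omega$ is bounded by $C$ and, like $\hat{\mathbf S}_{jk}$, has Lipschitz constant at most $Ch^{-3}$ in $u$. Apply Lemma 2 conditionally on the covariates, with $B_i=C|\varepsilon_{W,i}|$. Since $n^{-1}\sum_i\mathrm E(\varepsilon_{W,i}^2|\mathbf X_i)=O_p(1)$, the summand is $O_p(\rho_n)=o_p(h^2)$ uniformly. This proves (2.6).

Summing the first entries in (2.6) gives (2.7), by Proposition 2(ii) and $\mathrm E_nW=O_p(n^{-1/2})$. The bound on the first term of (C.4) gives (2.8), because $\tilde{\mathbf m}_{\eta_j(X_j),j}-\bar{\mathbf f}_j=\hat{\mathbf M}_j^{-1}\mathrm E_n[\boldsymbol\psi_jr_j]$.

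Finally, $\|\hat{\mathbf M}_j^{-1}-\mathbf M_j^{-1}\|_\infty=O_p(\rho_n/h)$ by (C.1), and $\|\mathrm E_n[\boldsymbol\psi_j\varepsilon_W]\|_\infty=O_p(\rho_n/h)$ by Lemma 2. Replacing $\hat{\mathbf M}_j$ by $\mathbf M_j$ in $\boldsymbol\xi_j$ therefore costs $O_p(\rho_n^2/h^2)=o_p(h^2)$. □
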